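# Learning Hard-Core Markov Random Fields from Sufficient Statistics: A Sharp Computational Threshold at $1/\Delta$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study maximum likelihood estimation for hard-core Markov random fields, that is, the *backward mapping* from marginals to parameters. This mapping is NP-hard in general (Bresler et al., 2014). We locate the point at which it becomes hard: on graphs of maximum degree $\Delta\ge3$, the threshold for the marginals is $1/\Delta$. Below it, we give a fully polynomial randomized approximation scheme, although the parameters may lie far outside the uniqueness region. Above it, even an error of a constant per node in the log-likelihood is NP-hard to achieve. The latter result answers the question of Bresler et al. (2014) on constant-factor approximation. The algorithm builds on the strategy of Geng et al. (2018), in which a *verifiable* bound on the Gibbs sampling error forces the objective to decrease. Our bound depends on the marginals, so the decrease in turn certifies the next sampler.

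## 1 INTRODUCTION

A Markov random field (MRF) can be described by its parameters or by the means of its sufficient statistics. Passing from the first description to the second is inference, and passing back is maximum likelihood estimation (MLE; Wainwright and Jordan, 2008). The hard-core model on a graph of maximum degree $\Delta$ is the standard test case for both tasks. Its inference problem has a sharp threshold at the fugacity
$$\lambda_c=(\Delta-1)^{\Delta-1}/(\Delta-2)^{\Delta}.$$
Inference is tractable below $\lambda_c$ (Weitz, 2006) and NP-hard above it (Sly, 2010; Sly and Sun, 2012; Galanis et al., 2016).

Less is known about learning. Bresler et al. (2014) proved that the backward mapping is hard to compute to inverse-polynomial accuracy. Montanari (2015) independently proved a similar result for Ising models. Neither work determines which data are hard. Bresler et al. also asked whether hardness persists when each parameter is needed only within a constant factor $1+c$.

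On the positive side, marginals below
$$\alpha_c=\frac{\lambda_c}{1+(\Delta+1)\lambda_c}\sim\frac{e}{1+e}\cdot\frac1\Delta$$
force all fugacities below $\lambda_c$, where existing inference algorithms apply. Davies and Perkins (2021) showed that $\alpha_c$ is the exact threshold for counting independent sets of a given density, which makes it a natural guess for learning as well. More recently, Abbaszadeh Minab et al. (2026) studied nonlinear sampling dynamics for the model in its density parameterization. Rapid mixing beyond $\lambda_c$ has also been proved for random regular graphs (Chen et al., 2025; Göbel et al., 2026). To our knowledge, no threshold for the backward mapping was known.

We show that the threshold is $1/\Delta$, which is strictly larger than $\alpha_c$. For cubic graphs the two values are $1/3$ and $4/17$. Our starting point is the *tighten asymptotically* (TAY) strategy of Geng et al. (2018). They bound the error of a Gibbs-sampled gradient through a computable influence matrix, and they sample until the bound is small relative to the proposed step. We replace their bound by one that can be verified from the data. Section 4 states the results, including the matching hardness, and Section 5 outlines their proofs. Section 6 gives the algorithm. Complete proofs are in the Supplements.

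## 2 BACKGROUND

Section 2.1 defines the learning problem. Section 2.2 describes the stochastic gradient oracle.

### 2.1 The Hard-Core MRF

Let $G=(V,E)$ have $p$ nodes and maximum degree at most $\Delta$, where $\Delta\ge3$. Write $N(v)$ for the neighbors of $v$, and $N[v]=N(v)\cup\{v\}$. We identify independent sets with their indicator vectors $x$ and denote their convex hull by $\mathcal M$. The hard-core MRF is the distribution on independent sets
$$\mathrm P_\theta(x)=\exp\big(\theta^\top x-A(\theta)\big).$$
Its *fugacities* are $e^{\theta_v}$, and its marginals are $\mu(\theta)=\nabla A(\theta)$. For $U\subseteq V$, $\mathrm P^U_\theta$ denotes the model on the induced subgraph $G[U]$.

A dataset with mean $m\in\mathcal M$ has average negative log-likelihood
$$f_m(\theta)=A(\theta)-m^\top\theta.$$
The data need not come from the model. We use the following standard facts (Wainwright and Jordan, 2008).

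- The value $H(m)=\inf_\theta f_m(\theta)$ is the largest entropy of a distribution on independent sets with mean $m$. It is concave and lies in $[0,p\log2]$.
- We have $A(\theta)=\max_{m\in\mathcal M}\{\theta^\top m+H(m)\}$, with the maximum attained at $\mu(\theta)$.
- For $m$ in the interior of $\mathcal M$, $f_m$ has a unique minimizer $\theta(m)$, and $\mu(\theta(m))=m$.

The map $m\mapsto\theta(m)$ is the backward mapping. The *likelihood gap* is
$$\Gamma_m(\theta)=f_m(\theta)-H(m)=\mathrm{KL}\big(\mathrm P_{\theta(m)}\,\|\,\mathrm P_\theta\big).$$

### 2.2 Gradient Approximation

The gradient $\nabla f_m(\theta)=\mu(\theta)-m$ can be estimated by block Gibbs sampling. One step chooses a uniformly random set of $\ell$ nodes and resamples it given the other nodes. We start $q$ independent chains at the empty set, run each for $\tau$ steps, and write $\hat\mu$ for the average of the final states.

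Running times count arithmetic operations, including $\exp$ and $\log$. Polynomially many bits of precision suffice throughout.

## 3 MOTIVATION

Bounds on the fugacities cannot reach $1/\Delta$. Indeed,
$$\mu_v(\theta)=e^{\theta_v}\,\mathrm P_\theta(N[v]\text{ is empty}).\tag{1}$$
If $v$ lies in a clique of $\Delta$ nodes with marginals $\alpha$, then $e^{\theta_v}\ge\alpha/(1-\Delta\alpha)$, which diverges as $\alpha\uparrow1/\Delta$. We therefore need a condition on the marginals, and a way to keep that condition true during learning.

### 3.1 Setup and Assumptions

Define the *load* of a vector $m$ by
$$\rho(m)=\max_{v}\sum_{u\in N(v)}m_u.$$
Call $m$ *$\eta$-interior* if $m+[-\eta,\eta]^V\subseteq\mathcal M$. In that case $tm$ is $t\eta$-interior for $0<t\le1$, since $0\in\mathcal M$.

As in Singh and Vishnoi (2014), interiority bounds the parameters. Applying $A(\theta)\ge\theta^\top m'$ to $m'=m+\eta\,\mathrm{sgn}(\theta)$ gives
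$$\eta\|\theta\|_1\le f_m(\theta)\le p+\Gamma_m(\theta).\tag{2}$$
For interior $m$ and $m'$, we have $\Gamma_{m'}(\theta)=f_m(\theta)-f_m(\theta(m'))-(m'-m)^\top(\theta-\theta(m'))$. Hence
$$\Gamma_{m'}(\theta)\le\Gamma_m(\theta)+\|m'-m\|_\infty\,\|\theta-\theta(m')\|_1.\tag{3}$$

### 3.2 Why the Objective Should Decrease

The first lemma is a quantitative form of the descent condition of Geng et al. (2018, Theorem 1).

**Lemma 1.** If $\|g-\nabla f_m(\theta)\|_2\le\frac14\|g\|_2$, then $f_m(\theta-g/p)\le f_m(\theta)-\|g\|_2^2/(4p)$.

This holds because $\nabla^2f_m=\mathrm{Cov}_\theta(x)\preceq pI$ and $g^\top\nabla f_m(\theta)\ge\frac34\|g\|_2^2$.

**Lemma 2.** If $m$ is interior, $\rho(m)\le1-\delta$, and $\Gamma_m(\theta)\le\delta^2/(2\Delta^2)$, then $\rho(\mu(\theta))\le1-\delta/2$.

This follows from Pinsker's inequality, which gives $\|\mu(\theta)-m\|_\infty\le\delta/(2\Delta)$.

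Thus, near the optimum, accurate gradients keep the objective low, and a low objective keeps the load below one. It remains to show that a load below one yields accurate gradients.

## 4 MAIN RESULTS

We bound the gradient error in Section 4.1, and state the two sides of the threshold in Sections 4.2 and 4.3.

### 4.1 A Verifiable Bound

**Theorem 1.** Suppose that $\rho(\mu(\theta))\le1-\delta$ with $0<\delta<1$. Put
$$k=\lceil1/\delta\rceil,\qquad \ell=\min\big\{p,\max\{k,\lfloor p/(12\Delta)\rfloor\}\big\},\qquad\gamma=(66\Delta)^{-k}.$$
One Gibbs step takes expected time $2^kp^{O(1)}$. With probability at least $1-\beta$,
$$\|\hat\mu-\mu(\theta)\|_2\le\sqrt p\left(e^{(p+\|\theta\|_1)/2-\gamma\tau}+\sqrt{\frac{\log(2p/\beta)}{2q}}\right).\tag{4}$$

The right-hand side is computable, and the rate $\gamma$ does not depend on the fugacities.

### 4.2 Learning Below the Threshold

**Theorem 2.** Let $\delta,\varepsilon\in(0,1)$, and let $m$ be $\eta$-interior with $\rho(m)\le1-\delta$. A randomized algorithm returns $\hat\theta$ with $\Gamma_m(\hat\theta)\le\varepsilon$, with probability at least $3/4$, in time
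$$\Delta^{O(1/\delta)}\big(p/(\eta\varepsilon)\big)^{O(1)}.$$
The implied constants are absolute.

For fixed $\delta$, this time is polynomial on all graphs, including those of unbounded degree. The load condition can be checked in one pass over the edges. For bounded degree, we also recover the parameters, with no assumption on their size.

**Theorem 3.** Fix $\Delta\ge3$ and $0<\alpha<1/\Delta$. Given $G$, an interior $m\in(0,\alpha]^V$, and $\varepsilon\in(0,1)$, a randomized algorithm returns $\hat\theta$ with
$$\|\hat\theta-\theta(m)\|_\infty\le\varepsilon$$
with probability at least $3/4$. Its time is polynomial in $p$, $1/\varepsilon$, and $1/\min_vm_v$.

### 4.3 Hardness Above the Threshold

**Theorem 4.** Fix $\Delta\ge3$ and $\alpha>1/\Delta$. There are constants $c,\eta>0$ for which the following tasks are NP-hard under polynomial-time Turing reductions. The input is a $\Delta$-regular graph and an $\eta$-interior $m\in[\eta,\alpha]^V$.

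(a) Find $\hat\theta$ with $\Gamma_m(\hat\theta)\le cp$.

(b) Find $\hat\theta$ with $|\hat\theta_v-\theta_v(m)|\le c\,(1+|\theta_v(m)|)$ for every $v$.

Unless NP = RP, no randomized polynomial-time algorithm solves (b) with probability $3/4$.

Theorems 3 and 4 identify the threshold $1/\Delta$. Theorem 4 also shows that the constant one in the load condition is optimal. Part (b) covers both additive and multiplicative errors. Taking $\Delta=3$ and $\alpha=0.35$ gives the universal constant requested by Bresler et al. (2014, Section 6).

## 5 PROOF SKETCH OF MAIN RESULTS

### 5.1 Bounding Influences by the Load

The influence of a node is carried by its cluster of disagreements between two independent samples (van den Berg and Steif, 1994). To bound this cluster by the marginals, we add a third sample. Given the multiplicity of every node, three independent sets behave like a uniformly random proper $3$-coloring. The cluster becomes a two-colored component, or *Kempe chain*.

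**Lemma 3.** Let $K$ be a finite loopless multigraph, $o$ a vertex, and $D$ a vertex set with $o\notin D$. Let $\chi$ be uniform among the proper $3$-colorings with $\chi(o)=1$ and $\chi\equiv3$ on $D$, assuming that one exists. Let $C$ be the component of $o$ in the subgraph colored $1$ and $2$, and let $\partial C$ be the set of edges leaving $C$. Then
$$\mathbb E|C|\le1+\mathbb E|\partial C|.$$

Boundary edges lead to nodes of the third sample. That sample is independent of the cluster, so their expected number is controlled by the load. This gives the next lemma.

**Lemma 4.** If $\rho(\mu(\theta))\le1-\delta$, then for all $v\in U\subseteq V$,
$$\sum_{w\in U}\big|\mathrm P^U_\theta(x_w=1\mid x_v=1)-\mathrm P^U_\theta(x_w=1\mid x_v=0)\big|\le1/\delta.$$

The hypothesis concerns only the full model, while the conclusion covers every induced subgraph. This conclusion is spectral independence (Anari et al., 2020). Theorem 1 then follows from the usual analysis of block dynamics (Chen et al., 2021; Chen and Eldan, 2022). Hayes and Vigoda (2006) earlier used properties of the stationary distribution to prove mixing, by a different method.

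### 5.2 Hard Instances with Small Marginals

At fugacity $\lambda_c$, the marginal on the infinite $\Delta$-regular tree is exactly $1/\Delta$. Slightly above $\lambda_c$, all marginals of a regular graph of large girth therefore stay close to $1/\Delta$. The construction of Sly and Sun (2012) can be given large girth.

**Lemma 5.** Let $1/\Delta<\alpha\le0.35$. There are constants $\lambda,c_1>0$ and a family of $\Delta$-regular graphs such that, for $\theta^\circ=(\log\lambda)\mathbf 1$:

(i) $\mu(\theta^\circ)\in[1/(2\Delta),\alpha]^V$;

(ii) $[0,3/8]^V\subseteq\mathcal M$;

(iii) estimating $A(\theta^\circ)$ within $c_1p$ on this family is NP-hard.

We then use the variational reduction of Bresler et al. (2014) and Montanari (2015). A near-maximizer of the likelihood provides an approximate supergradient of $H$, and this lets the reduction tolerate errors linear in $p$.

## 6 PARAMETER LEARNING

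Lemma 2 applies only near the optimum. We therefore move the target gradually along the segment $tm$, on which the load never exceeds $\rho(m)$. Set
$$\xi=\min\Big\{\varepsilon,\frac{\delta^2}{4\Delta^2}\Big\},\quad t_0=\frac\xi p,\quad B=\frac{2p}{t_0\eta},\quad h=\frac{\xi}{2B},\quad\zeta=\frac{\xi}{10B}.$$

**Algorithm 1 (Certified Descent).** Initialize $t=t_0$ and $\theta_v=\log(t_0m_v)$.

1. Set the tolerance $z=1$.
2. Apply Theorem 1 with $\delta/2$ in place of $\delta$. Choose the least $\tau,q$ that make each of the two terms of (4) at most $z/2$. Compute $g=\hat\mu-tm$.
3. If $z\le\frac14\|g\|_2$, set $\theta\leftarrow\theta-g/p$ and go to step 1.
4. If $z>\zeta$, halve $z$ and go to step 2.
5. If $t=1$, return $\theta$. Otherwise set $t\leftarrow\min\{1,t+h\}$ and go to step 1.

### 6.1 Guarantees of the Criterion

Steps 2–4 are a TAY-type criterion. They maintain $\Gamma_{tm}(\theta)\le2\xi$, so Lemma 2 justifies every use of Theorem 1. No projection onto a set of fast-mixing parameters is needed, in contrast to Domke (2015). We have not optimized the polynomial running time.

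### 6.2 The Critical Value

Suppose that $m$ is $\eta$-interior and $m\le(1/\Delta)\mathbf 1$. Apply Theorem 2 to $(1-s)m$ for a fixed $s\in(0,1/2]$. By (2) and (3), the output has
$$\Gamma_m(\hat\theta)\le\varepsilon+5sp/\eta.$$
Task (a) of Theorem 4 is thus tractable at $\alpha=1/\Delta$ for all fixed $c,\eta>0$. We leave open whether a fully polynomial scheme exists at this single value.

## 7 CONCLUSION

The backward mapping of the hard-core MRF is tractable for marginals below $1/\Delta$ and hard to approximate above it. The algorithm relies on two facts that support each other: controlled gradient error decreases the objective, and a low objective certifies the sampler. The corresponding threshold for soft interactions remains open.

## References

Abbaszadeh Minab, M., Caputo, P., Chen, Z., Morellini, M., and Sinclair, A. (2026). Nonlinear exchange dynamics for independent sets. arXiv:2607.29016.

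Alimonti, P. and Kann, V. (2000). Some APX-completeness results for cubic graphs. *Theoretical Computer Science*.

Anari, N., Liu, K., and Oveis Gharan, S. (2020). Spectral independence in high-dimensional expanders and applications to the hardcore model. *FOCS*.

van den Berg, J. and Steif, J. (1994). Percolation and the hard-core lattice gas model. *Stochastic Processes and their Applications*.

Bollobás, B. (1980). A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European Journal of Combinatorics*.

Borgs, C., Chayes, J., Kahn, J., and Lovász, L. (2013). Left and right convergence of graphs with bounded degree. *Random Structures & Algorithms*.

Bresler, G., Gamarnik, D., and Shah, D. (2014). Hardness of parameter estimation in graphical models. *NIPS*.

Chen, X., Chen, Z., Chen, Z., Yin, Y., and Zhang, X. (2025). Rapid mixing on random regular graphs beyond uniqueness. *FOCS*.

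Chen, Y. and Eldan, R. (2022). Localization schemes: a framework for proving mixing bounds for Markov chains. *FOCS*.

Chen, Z., Liu, K., and Vigoda, E. (2021). Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. *STOC*.

Davies, E. and Perkins, W. (2021). Approximately counting independent sets of a given size in bounded-degree graphs. arXiv:2102.04984.

Domke, J. (2015). Maximum likelihood learning with arbitrary treewidth via fast-mixing parameter sets. *NIPS*.

Galanis, A., Štefankovič, D., and Vigoda, E. (2016). Inapproximability of the partition function for the antiferromagnetic Ising and hard-core models. *Combinatorics, Probability and Computing*.

Geng, S., Kuang, Z., Liu, J., Wright, S., and Page, D. (2018). Stochastic learning for sparse discrete Markov random fields with controlled gradient approximation error. *UAI*; arXiv:2005.06083.

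Göbel, A., Jenssen, M., Michelen, M., Pappik, M., Perkins, W., and Schiller, L. (2026). A simple proof of rapid mixing on random regular graphs beyond uniqueness. arXiv:2606.27545.

Hayes, T. and Vigoda, E. (2006). Coupling with the stationary distribution and improved sampling for colorings and independent sets. *Annals of Applied Probability*.

Kelly, F. (1985). Stochastic models of computer communication systems. *JRSS B*.

Montanari, A. (2015). Computational implications of reducing data to sufficient statistics. *Electronic Journal of Statistics*.

Singh, M. and Vishnoi, N. (2014). Entropy, optimization and counting. *STOC*.

Sly, A. (2010). Computational transition at the uniqueness threshold. *FOCS*.

Sly, A. and Sun, N. (2012). The computational hardness of counting in two-spin models on $d$-regular graphs. *FOCS*; arXiv:1203.2602.

Wainwright, M. and Jordan, M. (2008). Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*.

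Weitz, D. (2006). Counting independent sets up to the tree threshold. *STOC*.

# Supplements

## A Proofs

### A.1 Proof of Theorem 1

#### A.1.1 Proof of Lemma 3

**Exploration.** We maintain a set $R$ of vertices with revealed colors, initially $D\cup\{o\}$, and a set $F$ of processed edges, initially empty. While some unprocessed edge $wx$ has $w\in R$ and $\chi(w)\in\{1,2\}$, take the first such edge in a fixed order. Add $x$ to $R$, and then add the edge to $F$.

In this step, write $a=\chi(w)$ and $b=3-a$, so that $\chi(x)\in\{b,3\}$. Call the step *fresh* if $x$ was not already in $R$. Its *score* is $+1$ if it is fresh and $\chi(x)=b$. The score is $-1$ if $\chi(x)=3$, and $0$ otherwise.

At termination, $F$ consists of all edges meeting $C$, and the total score is $|C|-1-|\partial C|$. At every time, given the history, $\chi$ is uniform among the proper extensions of its values on $R$.

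**Potential.** For $i\in\{1,2\}$, let $K_i$ be the subgraph of $K-F$ induced by the colors $i$ and $3$. Define
$$r_i=|R\cap V(K_i)|-\#\{\text{components of }K_i\text{ meeting }R\},\qquad r=r_1+r_2.$$
Adding a new vertex of $K_i$ to $R$ raises $r_i$ by one if its component already meets $R$, and otherwise leaves $r_i$ unchanged. Deleting an edge of $K_i$ lowers $r_i$ by at most one.

In a fresh step, let $\mathcal E$ be the event that the component of $x$ in $K_b$ meets $R$ before the step. Then $r_b$ increases by $1_{\mathcal E}$. If moreover $\chi(x)=3$, then adding $x$ raises $r_a$ by one, because $x$ is still joined to $w$. So $r_a$ does not decrease over the whole step. The four cases are as follows.

| Step | Score | Change in $r$ |
|---|---|---|
| not fresh, $\chi(x)=b$ | $0$ | $0$ |
| not fresh, $\chi(x)=3$ | $-1$ | at least $-1$ |
| fresh, $\chi(x)=b$ | $+1$ | $1_{\mathcal E}$ |
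| fresh, $\chi(x)=3$ | $-1$ | at least $1_{\mathcal E}$ |

The score minus the change in $r$ is therefore at most zero in a step that is not fresh. In a fresh step, it is at most
$$1\{\chi(x)=b,\ \mathcal E^c\}-1\{\chi(x)=3,\ \mathcal E^c\}-2\cdot1\{\chi(x)=3,\ \mathcal E\}.$$

On $\mathcal E^c$, the component of $x$ in $K_b$ avoids $R$. Processed edges have both ends in $R$, so this is also a full $\{b,3\}$-component of $K$. Exchanging its two colors is an involution that preserves the history and $\mathcal E^c$. Hence the first two indicators have the same conditional mean.

Let $x_1,\dots,x_J$ be the freshly revealed vertices of color $3$, in order. Let $b_j$ and $\mathcal E_j$ be the color $b$ and the event $\mathcal E$ of the step that reveals $x_j$. Summing over all steps gives
$$\mathbb E\big[|C|-1-|\partial C|\big]\le\mathbb E\big[r^{\rm end}-r^{\rm start}\big]-2\,\mathbb E\sum_j1_{\mathcal E_j}.\tag{5}$$

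**The final potential.** At termination, the vertices of $C$ are isolated in $K-F$ and contribute nothing to $r$. Let $I^i_j$ indicate that a path colored $\{i,3\}$ in $K-C$ joins $x_j$ to $D\cup\{x_1,\dots,x_{j-1}\}$.

Compute $r_i^{\rm end}$ in the final graph by starting from $D$ and adding the $x_j$ in order. The value for $D$ alone is at most $r_i^{\rm start}$, since neither deleting edges nor shrinking $R$ can raise $r_i$. Thus
$$r_i^{\rm end}-r_i^{\rm start}\le\sum_jI_j^i.$$

At termination, every revealed neighbor of an unrevealed vertex has color $3$. Exchanging the colors $1$ and $2$ on all unrevealed vertices therefore preserves the conditional law, and it exchanges $I_j^1$ and $I_j^2$. The $b_j$ are determined by the history, so
$$\mathbb E\big[r^{\rm end}-r^{\rm start}\big]\le\mathbb E\sum_j(I_j^1+I_j^2)=2\,\mathbb E\sum_jI_j^{b_j}.$$
Finally, $I_j^{b_j}\le1_{\mathcal E_j}$, because a path in $K-C$ uses no processed edge. The right-hand side of (5) is therefore at most zero. ∎

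#### A.1.2 Proof of Lemma 4

Draw $X_1,X_2\sim\mathrm P^U_\theta$ and $X_3\sim\mathrm P_\theta$ independently, and condition throughout on $v\in X_1\setminus X_2$. Let $S$ be the component of $v$ in $G[X_1\triangle X_2]$.

Exchanging $X_1$ and $X_2$ on all other components preserves both the law and $S$. Hence the absolute value indexed by $w$ in the lemma is at most $\Pr(w\in S)$. It suffices to show that $\mathbb E|S|\le1/\delta$.

**Reduction to colorings.** Condition further on the multiplicities $\kappa_u=\sum_i1\{u\in X_i\}$. Every admissible triple has weight $\exp(\sum_u\kappa_u\theta_u)$, so the triple is uniform. Adjacent nodes have multiplicities summing to at most $3$. Nodes of multiplicity $0$ or $3$ involve no choices and impose no further constraints.

Label a node of multiplicity $1$ by the index of the set containing it. Label a node of multiplicity $2$ by the index of the set missing it. The three sets are independent exactly when both of the following hold:

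- edges with multiplicities $(1,1)$ join different labels;
- edges with multiplicities $(1,2)$ join equal labels.

Contract each component formed by the $(1,2)$-edges to one vertex, called a *group*; a labeled node on no such edge is a group by itself. Keep all $(1,1)$-edges. The resulting multigraph $K$ is loopless, because an admissible triple exists.

Labeled nodes outside $U$ have multiplicity $1$ and label $3$. Let $D$ consist of their groups. The label of $v$ is fixed: it is $1$ if $\kappa_v=1$, and $2$ if $\kappa_v=2$. Let $o$ be the group of $v$. There are no other constraints. After exchanging the names $1$ and $2$ if necessary, the labels form the random coloring of Lemma 3.

**Counting.** The set $X_1\triangle X_2$ consists of the nodes labeled $1$ or $2$. So $S$ is the union of the groups in $C$. We count pairs $(w,y)$ with $w\in S$ and $y\in N(w)\cap X_3$.

Every edge of $\partial C$ gives such a pair. So does every $(1,2)$-edge inside a group of $C$, since its end of multiplicity $2$ has label other than $3$ and hence lies in $X_3$. Groups are connected, so there are at least $|S|-|C|$ edges of this second kind. Therefore
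$$|S|-\sum_{w\in S}|N(w)\cap X_3|\le|C|-|\partial C|.$$

Apply Lemma 3 and average over the multiplicities. Since $X_3$ is independent of $S$,
$$\delta\,\mathbb E|S|\le\mathbb E\sum_{w\in S}\Big(1-\sum_{y\in N(w)}\mu_y(\theta)\Big)\le1.\qquad∎$$

#### A.1.3 Completing the Proof of Theorem 1

If $\ell=p$, one step gives an exact sample. So assume that $k\le\ell<p$.

**Spectral gap.** Let $\nu$ be the law of $\mathrm P_\theta$ given all but $j$ coordinates. Its nonconstant coordinates follow some $\mathrm P^U_\theta$. Their correlation matrix is similar to the matrix with entries $\mathrm{Cov}_\nu(x_v,x_w)/\mathrm{Var}_\nu(x_v)$. By Lemma 4, the latter has absolute row sums at most $k$.

The Gram matrix of the standardized coordinates thus has norm at most $k$. For every function $\varphi$, it follows that
$$\sum_{v\in U}\mathrm{Var}_\nu\big(\mathbb E_\nu[\varphi\mid x_v]\big)=\sum_{v\in U}\frac{\mathrm{Cov}_\nu(\varphi,x_v)^2}{\mathrm{Var}_\nu(x_v)}\le k\,\mathrm{Var}_\nu(\varphi).$$
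So revealing a uniformly random one of the $j$ coordinates leaves, in expectation, at least a fraction $1-k/j$ of the variance.

Reveal coordinates until $\ell$ remain. The expected remaining variance is the Dirichlet form of the block sampler. Since $\ell\ge p/(24\Delta)$, its spectral gap is at least
$$\prod_{j=\ell+1}^p\Big(1-\frac kj\Big)=\binom\ell k\Big/\binom pk\ge\Big(\frac{\ell}{ep}\Big)^k\ge\gamma.$$

**Error bound.** The transition operator is an average of orthogonal projections, so it is positive semidefinite. The empty set has probability $e^{-A(\theta)}\ge e^{-p-\|\theta\|_1}$. After $\tau$ steps, the total variation distance to $\mathrm P_\theta$ is therefore at most $e^{(p+\|\theta\|_1)/2-\gamma\tau}$. Hoeffding's inequality and a union bound over the coordinates give (4).

**Cost.** We resample each component of the block by enumeration. If $\ell\le k$, this costs $2^kp^{O(1)}$. Otherwise, a given set of $s$ nodes lies in the block with probability at most $(12\Delta)^{-s}$. There are at most $p(e\Delta)^{s-1}$ connected sets of size $s$ (Borgs et al., 2013). The expected number of enumerated configurations is thus at most $p\sum_{s\ge1}(2e/12)^s\le p$. ∎

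### A.2 Proof of Theorem 2

Call an execution of step 2 *accurate* if $\|g-\nabla f_{tm}(\theta)\|_2\le z$. We claim that, as long as all previous executions have been accurate,
$$\Gamma_{tm}(\theta)\le2\xi.\tag{6}$$
By (2), we have $\|\theta(tm)\|_1\le B$ for all $t\in[t_0,1]$, and (6) implies $\|\theta\|_1\le B$.

**Initialization.** We have $A(\theta)\le\sum_v\log(1+t_0m_v)\le\xi$. Consider the distribution that gives mass $t_0m_v$ to each singleton $\{v\}$ and the remaining mass to the empty set. It shows that
$$H(t_0m)\ge-\sum_vt_0m_v\log(t_0m_v)=-t_0m^\top\theta.$$
Hence $\Gamma_{t_0m}(\theta)\le\xi$.

**Step 3.** The tolerance always exceeds $\zeta/2$, so an accepted gradient has norm at least $2\zeta$. By Lemma 1, the gap decreases by at least $\zeta^2/p$.

**Step 5.** Here $z\le\zeta$ and $\|g\|_2<4z$, so $\|\nabla f_{tm}(\theta)\|_2\le5\zeta$. Convexity gives
$$\Gamma_{tm}(\theta)\le5\zeta\cdot2B=\xi.$$
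If $t=1$, this is the required guarantee. Otherwise, by (3), the gap for the new target is at most $\xi+2Bh=2\xi$. This proves the claim.

**Probability and time.** There are at most $1/h+2$ values of $t$. Each has at most $2\xi p/\zeta^2$ descent steps. Each visit to step 1 leads to $O(\log(1/\zeta))$ executions of step 2. These estimates give an explicit polynomial bound $n_*$ on the number of executions while all are accurate. Take $\beta=1/(10n_*)$.

By (6), Lemma 2, and Theorem 1, each execution is accurate with conditional probability at least $1-\beta$, provided that its predecessors were. So all are accurate with probability at least $9/10$.

Up to the first inaccurate execution, we have $\tau=O(\gamma^{-1}(B+\log(p/\zeta)))$ and $q=O(p\zeta^{-2}\log(p/\beta))$. The expected work up to that point therefore satisfies the bound in the theorem. We stop the algorithm at ten times this bound, which by Markov's inequality adds at most $1/10$ to the failure probability. ∎

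### A.3 Proof of Theorem 3

The model factorizes over components. On a component that is a clique of $\Delta+1$ nodes,
$$\theta_v(m)=\log\frac{m_v}{1-\sum_um_u},$$
where the sum runs over the clique. Remove these components. By Brooks' theorem, the remaining graph is $\Delta$-colorable, so $[0,1/\Delta]^V\subseteq\mathcal M$.

Put $\delta=1-\Delta\alpha$. Then $\rho(m)\le1-\delta$, and $m$ is $\eta$-interior with $\eta=\min\{\min_vm_v,\delta/\Delta\}$. Write
$$\theta=\theta(m),\qquad\pi_v=\mathrm P_\theta(N[v]\text{ is empty}),\qquad b_v=\log(1+e^{\theta_v}).$$
We first show that $\pi_v$ is at least inverse-polynomial in $p$.

**Neighboring parameters are close.** For $u\in N[v]$, the set $N[v]\setminus\{u\}$ has at most $\Delta$ nodes. A union bound, and the map that removes $u$ from an independent set, give
$$\delta\le\mathrm P_\theta\big(N[v]\setminus\{u\}\text{ is empty}\big)\le e^{b_u}\pi_v.\tag{7}$$
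For $u=v$, the second inequality is an equality, so $e^{b_v}\pi_v\le1$. Hence $b_u\ge b_v-\log(1/\delta)$ for adjacent $u$ and $v$.

**The largest parameter is logarithmic.** Let $M=\max_vb_v$, and let $S_r$ be the ball of radius $r$ around a maximizer. For some $r\le\log p/\log(1+\delta/2)$, we have $|S_{r+1}|\le(1+\delta/2)|S_r|$. Choose an independent set $I\subseteq S_r$ with $|I|\ge|S_r|/\Delta$.

Condition on the configuration outside $S_{r+1}$. Every subset of $I$ remains feasible, so the conditional log partition function is at least $\sum_{u\in I}b_u$. That function also equals the conditional mean of $\sum_{u\in S_{r+1}}\theta_ux_u$ plus the conditional entropy. Averaging over the outside configuration gives
$$\frac{|S_r|}{\Delta}\Big(M-r\log\frac1\delta\Big)\le\sum_{u\in I}b_u\le|S_{r+1}|(\alpha M+\log2).$$
Since $(1+\delta/2)\Delta\alpha\le1-\delta/2$, we obtain
$$M\le\frac2\delta\Big(r\log\frac1\delta+2\Delta\Big).$$
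By (7), $\pi_v\ge\delta e^{-M}$, which is inverse-polynomial in $p$ for fixed $\Delta$ and $\alpha$.

**Recovery.** Let $\omega$ be the minimum of $\min_vm_v$ and this explicit lower bound on $\pi_v$. Apply Theorem 2 with target gap $(\omega\varepsilon/4)^2$. By Pinsker's inequality, passing from $\theta$ to $\hat\theta$ changes both probabilities in (1) by a relative amount of at most $\varepsilon/4$. Taking logarithms in (1) gives $|\hat\theta_v-\theta_v|\le\varepsilon$. ∎

### A.4 Proof of Theorem 4

#### A.4.1 Proof of Lemma 5

We use four published results.

**(F1)** (Kelly, 1985.) Let $\Lambda(y)=\lambda(1+y)^{-(\Delta-1)}$. For $\lambda\le\lambda_c$, the iterates $\Lambda^r(0)$ converge to the fixed point of $\Lambda$.

**(F2)** (Sly and Sun, 2012, Theorem 5 and Proposition 4.2.) For $\lambda>\lambda_c$, there are $0<q_-<q_+<1$ with the following property. Fix $k$. Draw a $\Delta$-regular multigraph on an even number $n_0$ of vertices from the configuration model, and delete $3k$ random edges. Let $G_0$ be the bipartite double cover of the result, with sides $+$ and $-$. The lifts of the endpoints of the deleted edges are called *terminals*. The *phase* of an independent set is the side on which it is larger, with ties going to $+$. With probability tending to one as $n_0\to\infty$, the model on $G_0$ with fugacity $\lambda$ satisfies both of the following:

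- Each phase has probability at least $1/4$.
- Given the phase, the probability of every terminal configuration is within a factor $2$ of its probability under a product law. This law has occupation probability $q_+$ on the side of the phase and $q_-$ on the other side.

**(F3)** (Bollobás, 1980.) For fixed $g_0$, the configuration model has girth at least $g_0$ with probability bounded away from zero.

**(F4)** (Alimonti and Kann, 2000.) For some $c_0>0$, it is NP-hard to estimate the maximum cut of an $n$-vertex cubic graph within $c_0n$.

**Choice of $\lambda$.** At $\lambda_c$, the fixed point of $\Lambda$ is $y=1/(\Delta-2)$, and $\lambda_c(1+y)^{-\Delta}=1/(\Delta-1)$. These odds correspond to the probability $1/\Delta$. By (F1) and continuity, we can choose first $r$ and then a rational $\lambda>\lambda_c$ with the following property: whenever all $y_i$ lie between $\Lambda^r(0)$ and $\Lambda^{r+1}(0)$, the odds
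$$\lambda\prod_{i=1}^\Delta(1+y_i)^{-1}$$
correspond to a probability in $[1/(2\Delta),\alpha]$.

Now consider a $\Delta$-regular graph of girth at least $g_0=2r+4$. The ball of radius $r+1$ around any node induces a tree. Given the configuration outside the ball, each leaf has effective fugacity $0$ or $\lambda$. By monotonicity of the tree recursion, the odds of each child of the root, within its own subtree, lie between $\Lambda^r(0)$ and $\Lambda^{r+1}(0)$. So (i) holds for every such graph.

**Construction.** Put
$$\sigma=2\log\frac{(1-q_+q_-)^2}{(1-q_+^2)(1-q_-^2)}>0,$$
and fix $k\ge5/(\sigma c_0)$. With probability tending to one, the $3k$ deleted edges in (F2) are at pairwise distance at least $g_0$. By (F3), we can fix one gadget $G_0$ that has this property, satisfies (F2), and comes from a graph of girth at least $g_0$.

The gadget has $6k$ terminals on each side. Its cycles and paths project to nonbacktracking walks in the base graph. Hence it has girth at least $g_0$, and distinct terminals are at distance at least $g_0-1$.

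Given a cubic graph $Y$ on $n$ vertices, take one copy of $G_0$ for each vertex. For each edge of $Y$, join the two copies by $2k$ edges between their $+$ terminals and $2k$ edges between their $-$ terminals. Use each terminal exactly once.

The resulting graph $G$ is $\Delta$-regular and has $p=2n_0n$ nodes. A cycle that uses a new edge contains a path between distinct terminals of one copy. So $G$ has girth at least $g_0$, which proves (i).

**The polytope.** Independently in each copy, choose one side uniformly at random. Whenever both ends of a new edge are chosen, discard one of them uniformly at random. The result is an independent set that contains each node with probability at least $\frac12-\frac18=\frac38$. Since $\mathcal M$ is closed under decreasing coordinates toward zero, (ii) follows.

**The partition function.** Let $Z_0$ be the partition function of $G_0$. Then $e^{A(\theta^\circ)}/Z_0^n$ is the probability that independent samples on the copies violate no new edge.

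Under the product laws of (F2), an edge of $Y$ contributes the factor $a=[(1-q_+^2)(1-q_-^2)]^{2k}$ when the two phases agree. It contributes $(1-q_+q_-)^{4k}=ae^{k\sigma}$ when they differ. Keeping only a maximum cut for the lower bound, we get
$$8^{-n}\le\frac{e^{A(\theta^\circ)}}{Z_0^n\,a^{3n/2}\,e^{k\sigma\,\mathrm{maxcut}(Y)}}\le2^n.$$
An estimate of $A(\theta^\circ)$ within $n$ thus determines $\mathrm{maxcut}(Y)$ within $4n/(k\sigma)<c_0n$. By (F4), this proves (iii) with $c_1=1/(2n_0)$. ∎

#### A.4.2 Completing the Proof of Theorem 4

By decreasing $\alpha$, we may assume that it is rational and lies in $(1/\Delta,0.35]$. Take a graph from Lemma 5 and put $Q=[1/(2\Delta),\alpha]^V$. By (ii), every point of $Q$ is $\eta_0$-interior, where $\eta_0=\min\{1/40,1/(2\Delta)\}$.

Suppose that an oracle solves task (a) with $c\le1$. Its answer $\hat\theta$ at $m$ satisfies, for all $m'\in\mathcal M$,
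$$H(m')\le f_{m'}(\hat\theta)\le H(m)-\hat\theta^\top(m'-m)+cp.\tag{8}$$
For $m\in Q$, (2) also gives $\|\hat\theta\|_1\le2p/\eta_0$.

**Maximization.** Let $\psi(m)=m^\top\theta^\circ+H(m)$. By (i), its maximum over $Q$ is $A(\theta^\circ)$, attained at $m^\circ=\mu(\theta^\circ)$. Let $\Pi_Q$ denote Euclidean projection onto $Q$. Starting anywhere in $Q$, iterate
$$m^{i+1}=\Pi_Q\Big(m^i+\frac{\sqrt{p/T}}{L}\,s^i\Big),\qquad s^i=\theta^\circ-\hat\theta^i,\qquad i=1,\dots,T.$$
Here $\hat\theta^i$ is the oracle's answer at $m^i$, and $L=p(|\log\lambda|+2/\eta_0)$ bounds $\|s^i\|_2$.

Telescoping the squared distances to $m^\circ$ gives $\sum_i(m^\circ-m^i)^\top s^i\le L\sqrt{pT}$. Take $T=\lceil L^2/(c^2p)\rceil$. By (8) and concavity, the average $\bar m$ of $m^1,\dots,m^T$ satisfies
$$A(\theta^\circ)-2cp\le\psi(\bar m)\le A(\theta^\circ).$$

**Evaluation.** Fix an integer $J\ge2$, and write $H_j=H(j\bar m/J)$, so that $H_0=0$. For $1\le j\le J$, query the oracle at $j\bar m/J$. From its answer $\hat\theta$, form $y_j=-\hat\theta^\top\bar m/J$. By (8),
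$$H_j-H_{j-1}\ge y_j-cp\quad(1\le j\le J),\qquad H_{j+1}-H_j\le y_j+cp\quad(1\le j<J).$$
Summing each family of inequalities gives
$$\Big|H(\bar m)-\sum_{j=1}^Jy_j\Big|\le H_1+|y_J|+Jcp\le p\Big(h_2(1/J)+\frac{2}{\eta_0J}+Jc\Big).$$
Here $h_2$ is the binary entropy in nats, and the bound on $H_1$ is subadditivity of entropy.

Choose first $J$ large and then $c$ small, depending only on $\Delta$ and $\alpha$. Then $\bar m^\top\theta^\circ+\sum_jy_j$ is within $c_1p$ of $A(\theta^\circ)$. With $\eta=\eta_0/J$, every query is $\eta$-interior and lies in $[\eta,\alpha]^V$. By (iii), task (a) is NP-hard.

**Coordinatewise errors.** Since $\|\nabla f_m\|_\infty\le1$, a solution of (b) with constant $c'$ satisfies, by (2),
$$\Gamma_m(\hat\theta)\le\|\hat\theta-\theta(m)\|_1\le c'(1+1/\eta)\,p.$$
So both tasks are NP-hard with the constant $c'=c/(1+1/\eta)$.

Finally, the success probability of a randomized algorithm for (b) can be amplified by coordinatewise medians. The reduction would then give NP $\subseteq$ BPP, and hence NP = RP. ∎
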